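# Tight Error Rates for Constrained Spectral Clustering under Graph Induced Fair Planted Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-aware spectral clustering enforces individual fairness by restricting the graph Laplacian to a subspace defined by a *representation graph*. Under the fair planted partition model with $N$ nodes and signal-to-noise ratio $J\gtrsim\ln N$, it is known to miscluster an $O(\ln N/J)$ fraction of the nodes. Ordinary spectral clustering makes no mistakes at this signal level in the ordinary planted partition model, which suggests that the guarantee is very loose. We determine how far it can be improved. For a fixed number of clusters the error is always $O(J^{-2})$, and for two clusters we construct regular representation graphs on which it is $\Omega(J^{-2})$. Exact recovery in the worst case therefore needs $J$ of order $\sqrt N$. More precisely, $J\gtrsim\ln N+\kappa$ suffices, where $\kappa$ is a sup-norm constant of the constraint, and the dependence on $\kappa$ is optimal. For the unnormalized algorithm the example can have degree 36. On that example, ignoring the constraint gives a perfectly fair clustering and imposing it does not.

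## 1 Introduction

Suppose that a platform divides its users into discussion groups and wants every user to find representatives in every group. Suppose also that the natural communities among the users already have this property. The fairness requirement is then a true statement about the desired answer, and one expects that giving it to the clustering algorithm does no harm. We show that for the standard spectral approach it can raise the signal needed for exact recovery from $\ln N$ to $\sqrt N$.

**Informal problem description:** Gupta and Dukkipati (2022) cluster a similarity graph $\mathcal G$ subject to a constraint given by a representation graph $\mathcal R$. They propose two algorithms, URepSC and NRepSC, and a random model for $\mathcal G$ called $\mathcal R$-PP. Let $\gamma$ be the eigengap of the expected constrained Laplacian, let $p$ be the largest edge probability, and put $J=\gamma^2/(pN)$. For a fixed number of clusters and $J\gtrsim\ln N$, their Theorems 4.1 and 4.2 bound the error by $O(\ln N/J)$. We ask for the best bound that is valid for all the representation graphs covered by those theorems.

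**Contributions and results:** *First*, we improve the bound to $O(J^{-2})$ for both algorithms. We also prove exact recovery when $J\gtrsim \ln N+\kappa$, where $\kappa\le2\sqrt N$ measures how much the constraint can magnify a single coordinate (Theorem 4.1).

*Second*, we prove that both statements are tight (Theorem 4.2 and Corollary 4.1). Section 3 constructs representation graphs with $\kappa=O(J)$ on which $\Omega(N/J^2)$ nodes are misclustered with high probability, throughout the range $\ln N\lesssim J\lesssim\sqrt N$.

*Third*, we show that the loss is caused by the individual-level constraint. On our bounded-degree examples, unconstrained spectral clustering is exact, while URepSC leaves $\Omega(N/J^2)$ nodes unevenly represented (Corollary 4.2). Population-level constraints have $\kappa\le12$ and cause no such loss (Corollary 4.3).

**Related work:** Restricting the Laplacian to the null space of linear constraints goes back at least to Yu and Shi (2004). Kleindessner et al. (2019) used it for population-level fairness and proved an $O(\ln N/J)$ bound, which Gupta and Dukkipati (2022) extended to representation graphs. Both proofs follow the Davis–Kahan argument of Lei and Rinaldo (2015). We know of no sharper published rate for URepSC or NRepSC, and of no lower bound.

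Without constraints, Abbe et al. (2020) and Deng et al. (2021) prove exact recovery of two clusters down to the information-theoretic threshold, for the adjacency matrix and the Laplacians respectively. Zhang (2024) obtains exponentially small error rates for spectral clustering. Our lower bound shows that such results do not extend to representation constraints.

Eigenvector bias under noise with unequal variances is studied by Zhang et al. (2022) and Liu et al. (2026). In our setting every node has the same total noise variance, and the bias is created by the constraint. Treating bias and fluctuation separately follows Koltchinskii and Xia (2016). We also use a McShane-type extension and the continuity argument familiar from local laws for random matrices.

**Notation:** The graphs $\mathcal G$ and $\mathcal R$ are undirected, have node set $[N]$, and have adjacency matrices $A$ and $R$. The degree matrix of $\mathcal G$ is $D$, and $L=D-A$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The fraction of misclustered nodes, minimized over relabelings of the clusters, is $M$. We fix a failure exponent $\alpha>0$ and a $k$-means accuracy $\epsilon\ge0$. The positive constants $C$ and $c$ depend only on these two numbers and may change from line to line.

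## 2 Representation-aware spectral clustering

Clusters $\mathcal C_1,\dots,\mathcal C_K$ satisfy the *representation constraint* if the $\mathcal R$-neighbors of each node are divided among them in proportion to their sizes. Equivalently, their indicator vectors lie in
$$V=\operatorname{null}\{R(I-\mathbf 1\mathbf 1^\top/N)\}.$$
Let $B=I$ for URepSC and $B=D$ for NRepSC. Each algorithm computes the $K$ smallest eigenvalues $\lambda_k$ of the following problem, and corresponding eigenvectors $u_k\in V$:
$$v^\top(L-\lambda_kB)u_k=0\ \text{ for all }v\in V,\qquad U=[u_1,\dots,u_K],\qquad U^\top BU=I.\tag{1}$$
It then applies $k$-means to the rows of $U$. Taking $V=\mathbb R^N$ gives the *unconstrained* algorithms.

The $k$-means step may return any centers whose cost is within a factor $1+\epsilon$ of the optimum. We require that each row is assigned to a nearest center, which can only lower the cost.

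We use the same structural assumption as Gupta and Dukkipati.

**Assumption 2.1.** The ground-truth clusters have equal sizes, $R_{ii}=1$ for all $i$, and each node has exactly $d/K$ neighbors in $\mathcal R$ in each cluster, counting itself.

Let $\mathcal X$ be the span of the ground-truth indicators. The assumption gives $\mathcal X\subseteq V$. We exclude the trivial case $V=\mathcal X$, and write $P$ for the orthogonal projector onto $V\cap\mathcal X^\perp$. When $K=2$, the vector $x\in\{\pm1\}^N$ holds the true labels, and $P$ projects onto $\operatorname{null}\{R\}\cap x^\perp$.

## 3 Lever representation graphs

Our example has two ingredients. The first is a sparse linear system that magnifies a small difference between two large sets of coordinates. The second gives those two sets different values of $P_{ii}$. Section 4.3 explains why the noise then produces a difference for the system to magnify.

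### 3.1 Levers

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $m=F_j\ge21$. A *lever* has variables $\mathsf y_1,\dots,\mathsf y_{m^2}$, $\mathsf z_1,\dots,\mathsf z_{m^2}$ and $\mathsf w_3,\dots,\mathsf w_j$. With $\mathsf w_1:=\mathsf z_1$ and $\mathsf w_2:=\mathsf z_2$, its equations are
$$\mathsf y_t-\mathsf y_{t+1}=0,\quad \mathsf z_t-\mathsf z_{t+1}=0\quad(t<m^2),\qquad \mathsf w_t+\mathsf y_t-\mathsf w_{t-1}-\mathsf w_{t-2}=0\quad(3\le t\le j).$$
The solutions are spanned by the all-ones vector and the vector $\varphi$ that equals $0$ on the $\mathsf y$'s, $1$ on the $\mathsf z$'s and $F_t$ on $\mathsf w_t$. We call $\mathsf w_j$ the *tip*. Every solution has $\mathsf w_j=\mathsf y_1+m(\mathsf z_1-\mathsf y_1)$.

We encode the lever as a symmetric matrix whose indices we call *sites*. There is one site for each variable, and two sites $e^+,e^-$ for each equation $e$. The entry joining $e^\pm$ to a variable is $\pm$ the coefficient of that variable in $e$. All other entries are zero.

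This matrix has at most $7m^2$ sites, entries in $\{0,\pm1\}$, and zero row sums. The row of a site $a$ has $2\delta_a$ nonzero entries, for an integer $\delta_a\le4$.

### 3.2 From levers to a regular graph

Let $N=8n$ be a multiple of 48 with $N\ge336m^2$. Let $d\equiv4\pmod{16}$ with $36\le d\le N/30$. The *lever graph* is built as follows.

1. Form a layer of $n/6$ sites from $\lfloor n/(42m^2)\rfloor$ disjoint levers, adding isolated sites with $\delta_a=0$ as needed. Take six copies of this layer, and let $\Sigma$ be the resulting $n\times n$ matrix. Call the sites of the $\mathsf y$-variables *loose* and all other sites *tight*.

2. On the six copies of each site $a$, place a simple $(4-\delta_a)$-regular graph. Let $H_0$ be the union of these graphs.

3. Let $d_1=(d-36)/8$. Choose a simple $d_1$-regular graph $H_1$ on the sites that joins only sites of the same type and avoids the edges of $H_0$ and the support of $\Sigma$. Put $H=H_0\cup H_1$.

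4. Replace each site by a *block* of eight nodes indexed by $\mathbb Z_8$, with true labels $\chi(t)=(-1)^t$. Thus $x=\mathbf 1\otimes\chi$.

5. Inside a loose block, put cliques with loops on $\{0,1,2,3\}$ and $\{4,5,6,7\}$. Inside a tight block, join $t$ and $t'$ when $t-t'\in\{0,\pm1,4\}$.

6. Between blocks $a\ne b$, the $8\times8$ submatrix of $R$ is $\frac12(\mathbf 1\mathbf 1^\top+\Sigma_{ab}\chi\chi^\top)$ if $\Sigma_{ab}\neq0$. It is $\mathbf 1\mathbf 1^\top$ if $ab\in H$, and zero otherwise.

**Lemma 3.1.** *The lever graph exists, is $d$-regular, satisfies Assumption 2.1 and has $\operatorname{rank}R\le N-2$. It contains at least $N/(112m^2)$ levers. Moreover:*

1. *$P_{ii}$ is constant on each block. It is at least $5/8$ on loose blocks and at most $1/8$ on tight blocks.*
2. *$\|P\|_\infty\le9m$.*
3. *For each tip $a$, we have $P(e_a\otimes\chi)=(\pi+\pi')\otimes\chi$, where $\|\pi'\|_1\le2$, $\sum_b\pi_b=0$ and $\|\pi\|_1\ge m/6$. The vector $\pi$ is nonpositive on loose sites and nonnegative on tight sites.*

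The proof is in Appendix B.1.

## 4 Analysis

### 4.1 $\mathcal R$-PP model

Let $1\ge p\ge q\ge r\ge s\ge0$. The graph $\mathcal G$ has no loops, and its edges are independent. Two nodes adjacent in $\mathcal R$ are joined with probability $p$ if they share a cluster and $q$ if they do not. For nodes not adjacent in $\mathcal R$, the corresponding probabilities are $r$ and $s$.

Write $\mathcal A=\mathbb EA$ and $\mathcal L=\mathbb EL$. Under Assumption 2.1, all nodes have the same expected degree $\bar D$, and
$$\mathcal L=(\bar D+p)I-(q-s)R-s\mathbf 1\mathbf 1^\top-\Psi.\tag{2}$$
Here $\Psi_{ij}=0$ across clusters, and $\Psi_{ij}=(p-q)R_{ij}+(r-s)(1-R_{ij})$ within clusters. The matrix $\Psi$ is nonnegative and has constant row sums, which therefore equal $\|\Psi\|$.

On $V\cap\mathbf 1^\perp$, the matrix $\mathcal L$ acts as $(\bar D+p)I-\Psi$. Hence $\mathcal L$ preserves $\mathcal X$, with eigenvalue $0$ on $\mathbf 1$ and eigenvalue $\mu=\bar D+p-\|\Psi\|$ on $\mathcal X\cap\mathbf 1^\perp$. The smallest eigenvalue of $P\mathcal LP$ on the range of $P$ is $\mu+\gamma$ for some $\gamma\ge0$. This $\gamma$ is the eigengap in Theorem 4.1 of Gupta and Dukkipati. We assume $\gamma>0$.

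For $\lambda<\mu+\gamma$, let $S_\lambda$ be the inverse of $P(\mathcal L-\lambda I)P$ on the range of $P$, extended by zero. Define
$$J=\frac{\gamma^2}{pN},\qquad \kappa=\gamma\max_{0\le\lambda\le\mu+\gamma/2}\|S_\lambda\|_\infty .$$
On this interval $\|S_\lambda\|\le2/\gamma$, so $\kappa\le2\sqrt N$.

### 4.2 Upper and lower bounds

**Theorem 4.1 (Error bound and exact recovery).** *Under Assumption 2.1, suppose that $J\ge CK^2\ln N$. With probability at least $1-N^{-\alpha}$, both URepSC and NRepSC satisfy*
$$M\le \frac{CK^2}{J^2}.$$
*If also $J\ge CK\kappa$, then $M=0$ with the same probability.*

For the lower bound we take $K=2$ and assume
$$p-q=r-s,\qquad s\ge p/4,\qquad q-s\ge p/4,\qquad p\le2/5.\tag{3}$$
In this case $\Psi$ vanishes on $\mathcal X^\perp$. So for every $\mathcal R$ satisfying Assumption 2.1,
$$\gamma=\frac{N(r-s)}2,\qquad J=\frac{N(r-s)^2}{4p},\qquad S_\lambda=\frac{P}{\mu+\gamma-\lambda},\qquad \kappa=2\|P\|_\infty.\tag{4}$$
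In particular, $J$ does not depend on $\mathcal R$.

**Theorem 4.2 (Matching lower bound).** *Let $K=2$, let $48$ divide $N$, and let $d\equiv4\pmod{16}$ with $36\le d\le N/30$. Assume (3) and*
$$C\ln N\le J\le c\sqrt N.$$
*There is a $d$-regular lever graph with $\kappa\le CJ$ on which, with probability at least $1-N^{-\alpha}$, URepSC satisfies*
$$M\ge\frac c{J^2}.$$
*If $d\ge N/60$, the same holds for NRepSC. The conclusion holds for every permitted output of the $k$-means step, including an exact optimum.*

### 4.3 Discussion

The proofs are in Appendix A, and we summarize the mechanism here. Scale the informative eigenvector so that its typical entries are near $\pm1$. Its first-order perturbation is small in every coordinate. Its second-order perturbation has Euclidean norm $O(\sqrt N/J)$, which can change only $O(N/J^2)$ signs.

The second-order term also has a nonzero mean that depends on the diagonal of $P$. In a lever graph, this mean makes the eigenvector larger in magnitude on loose blocks than on tight blocks, by order $1/J$. A lever with $m\asymp J$ turns that difference into a wrong sign at its tip. Each lever uses $O(J^2)$ nodes, so there is room for $\Omega(N/J^2)$ of them.

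**Corollary 4.1 (Threshold for exact recovery).** *Let $N,d,p,q,r,s$ satisfy the divisibility and degree conditions of Theorem 4.2 and (3), and let $\Lambda\le2\sqrt N$. Consider the $d$-regular graphs that satisfy Assumption 2.1 with $K=2$ and $\kappa\le\Lambda$. If $J\ge C(\ln N+\Lambda)$, URepSC is exact on each of them with probability at least $1-N^{-\alpha}$. If $C\ln N\le J\le c\Lambda$, it fails to be exact on one of them with that probability. The same holds for NRepSC when $d\ge N/60$.*

Taking $\Lambda=2\sqrt N$ shows that the worst-case threshold is $J\asymp\sqrt N$.

**Corollary 4.2 (A true constraint can reduce fairness).** *Take $d=36$ in Theorem 4.2. With probability at least $1-N^{-\alpha}$, both unconstrained algorithms return the ground truth, which satisfies the representation constraint exactly. On the same event, URepSC splits the representatives of at least $cN/J^2$ nodes unequally between its two clusters.*

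**Corollary 4.3 (Population-level constraints).** *If $\mathcal R$ is a disjoint union of cliques satisfying Assumption 2.1, then $\kappa\le12$. Hence the two algorithms of Kleindessner et al. (2019), which are URepSC and NRepSC for such $\mathcal R$, are exact with probability at least $1-N^{-\alpha}$ when $J\ge CK^2\ln N$.*

For a concrete comparison, take $(p,q,r,s)=N^{-2/3}(4,3,2,1)$, a rescaling of the parameters in the simulations of Gupta and Dukkipati. Then $J=N^{1/3}/16$. The earlier guarantee allows $O(N^{2/3}\ln N)$ mistakes, and the true worst case is $\Theta(N^{1/3})$.

*Remark (Scope).* The lower bound concerns these two algorithms and is not information-theoretic, as Corollary 4.2 shows. We have not optimized the constants or the dependence on $K$. For growing $K$, our condition $J\gtrsim K^2\ln N$ matches the earlier one for NRepSC and is stronger by a factor $K$ than the earlier one for URepSC.

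## 5 Conclusion

The error bound for representation-aware spectral clustering improves from $\ln N/J$ to $J^{-2}$, and no further over the same class of representation graphs. The obstruction is a second-order bias that the constraint both creates and magnifies. Two questions remain open: **(i)** the worst-case rate of NRepSC when $\mathcal R$ has bounded degree, and **(ii)** the optimal dependence on $K$.

## A Proof of Theorems 4.1 and 4.2

We first reduce both algorithms to a linear system, and then bound its solution. For the lower bound we also compute the mean of its quadratic term. The lemmas are proved in Appendix B.

Put
$$\sigma=\sqrt{pN},\qquad \eta=\sqrt{\ln N/J}=\sigma\sqrt{\ln N}/\gamma .$$
The hypotheses let us assume that $K\eta$ is below any fixed constant. Since $\mathcal L$ is the Laplacian of a weighted $\bar D$-regular graph,
$$\mu+\gamma\le2\bar D\le2\sigma^2,\qquad J\le2\gamma\le4\sigma^2\le 4N.\tag{5}$$
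In particular, $N$ and $\gamma$ are large, $\sigma^2\ge\ln N$, and $\eta\ge1/(2\sqrt N)$.

"With high probability" (w.h.p.) means with probability at least $1-N^{-\alpha'}$, for any fixed $\alpha'$ on which the constants may depend. We intersect only polynomially many such events, so a large enough $\alpha'$ gives the stated probabilities.

Let $W=A-\mathcal A$, $\Delta=D-\bar DI$, and $E_\theta=\theta\Delta-W$ for $|\theta|\le1$. Since $(E_\theta y)_i=\sum_jW_{ij}(\theta y_i-y_j)$, any two graphs $A,A'$ and vectors $g,y$ satisfy
$$|g^\top(E_\theta(A)-E_\theta(A'))y|\le2\|y\|_\infty\sum_{i,j}|g_i|\,|A_{ij}-A'_{ij}|.\tag{6}$$

For independent edges with probabilities at most $p$ and $pN\ge\ln N$, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|W\|\le C\sqrt{pN}$ w.h.p. Together with Bernstein's inequality for the degrees, this gives, w.h.p.,
$$\|W\|\le C\sigma,\qquad \|E_\theta\|\le\|\Delta\|+\|W\|\le C\eta\gamma\le\gamma/8.\tag{7}$$

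The first lemma gives concentration for functions that are controlled only on a likely set of graphs.

**Lemma A.1.** *Let $\Omega$ be a set of graphs with $\Pr(\Omega)\ge1/2$, and let $f:\Omega\to\mathbb R$. Suppose that for each $A\in\Omega$ there is a vector $g(A)$ with $\|g(A)\|\le\beta$ such that*
$$f(A)-f(A')\le\sum_{i,j}|g_i(A)|\,|A_{ij}-A'_{ij}|\quad\text{for all }A'\in\Omega.$$
*Then $\Pr\big(A\in\Omega,\ f(A)>\mathbb E[f\mid\Omega]+C\beta\sigma\sqrt{\ln N}\big)\le N^{-\alpha'}$.*

The next lemma bounds the first two orders of the perturbation. Its second estimate has no logarithmic factor.

**Lemma A.2.** *Let $T$ be a deterministic $N\times N$ matrix, and let $y$ be deterministic with $\|y\|_\infty\le1$. W.h.p., for all $|\theta|\le1$,*
$$\|TE_\theta y\|_\infty\le C\|T\|\sigma\sqrt{\ln N},\qquad \|\Delta TE_\theta y\|+\|WTE_\theta y\|\le C\|T\|\sigma^2\sqrt N.$$

**Lemma A.3.** *Fix $S$, $\theta$ and $y$ with $\|S\|\le2/\gamma$, $|\theta|\le1$ and $\|y\|_\infty\le1$. Let $w=(I+SE_\theta)^{-1}y$. The following hold w.h.p.*

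1. *$w-y=e'+e''$, where $\|e'\|_\infty\le C\eta$ and $\|e''\|\le C\sqrt N/J$.*
2. *If $\|S\|_\infty\le\kappa/\gamma$ and $\kappa\le cJ$, then $\|w-y\|_\infty\le C(\eta+\kappa/J)$.*

### A.1 Proof of Theorem 4.1

**Reduction to a linear system.** For NRepSC, replace $B=D$ by $B=D/\bar D$. This multiplies $U$ by a scalar and does not affect the clustering. Put $\theta(\lambda)=1$ for URepSC and $\theta(\lambda)=1-\lambda/\bar D$ for NRepSC. In both cases,
$$L-\lambda B=\mathcal L-\lambda I+E_{\theta(\lambda)}.$$
By (5), $|\theta(\lambda)|\le1$ on $\mathcal I=[0,\mu+\gamma/2]$. We work on the event (7), where $\|B-I\|\le C\eta$.

At $\lambda=\mu+\gamma/2$, the matrix $L-\lambda B$ is negative definite on the $K$-dimensional space $\mathcal X$. Since $L$ is positive semidefinite, the min-max principle places $\lambda_1,\dots,\lambda_K$ in $\mathcal I$.

Write $u_k=y_k+z_k$ with $y_k\in\mathcal X$ and $z_k=Pu_k$. Equation (1) gives $P(L-\lambda_kB)u_k=0$. Since $\mathcal L$ preserves $\mathcal X$, it follows that
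$$z_k=-S_{\lambda_k}E_{\theta(\lambda_k)}u_k,\qquad u_k=(I+S_{\lambda_k}E_{\theta(\lambda_k)})^{-1}y_k.\tag{8}$$
Let $U=Y+Z$ be the corresponding matrix decomposition. We have $\|U^\top U-I\|\le C\eta$, and (8) gives $\|Z\|_F^2\le CK\eta^2$. Therefore $Y^\top Y=U^\top U-Z^\top Z\succeq I/2$.

The rows of $Y$ are constant on clusters. Let $\bar Y$ be the $K\times K$ matrix with one such row for each cluster. Then $\bar Y^\top\bar Y\succeq\frac K{2N}I$, so the rows $\bar Y_k$ are at pairwise distance at least $\tau:=\sqrt{K/N}$.

**The $k$-means step.** The optimal cost is at most $\|Z\|_F^2$. Let $\hat U$ have the assigned centers as its rows. Then
$$\|\hat U-Y\|_F\le(1+\sqrt{1+\epsilon})\|Z\|_F.$$
Averaging over the $N/K$ nodes of $\mathcal C_k$, some center is within squared distance $CK\eta^2\tau^2\le\tau^2/64$ of $\bar Y_k$. The centers are thus matched bijectively to the rows of $\bar Y$, each within distance $\tau/8$. Under this matching, node $i$ is correctly clustered whenever its row of $Z$ has norm at most $\tau/4$.

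**Uniformity in $\lambda$.** Apply Lemma A.3 with $S=S_\lambda$ and $\theta=\theta(\lambda)$, for each cluster indicator $y$ and each $\lambda$ in an $N^{-2}$-net of $\mathcal I$. By (5) and (7), the derivative of $S_\lambda E_{\theta(\lambda)}$ in $\lambda$ has norm at most $1/\gamma$. Hence $\|dw/d\lambda\|\le2\sqrt N$. Moving to a net point changes $w$ by at most $2N^{-3/2}\le\eta$, so the conclusions of the lemma hold for all $\lambda\in\mathcal I$.

**Counting mistakes.** Since $\|y_k\|\le2$, the vector $y_k$ is a combination of cluster indicators whose coefficients have absolute sum at most $2K/\sqrt N$. By (8) and Lemma A.3(1), we can write $Z=Z'+Z''$, where every row of $Z'$ has norm at most $CK\eta\tau\le\tau/8$, and $\|Z''\|_F^2\le CK^3/J^2$. The number of mistakes is at most
$$64\|Z''\|_F^2/\tau^2\le CK^2N/J^2.$$
If $J\ge CK\kappa$, Lemma A.3(2) bounds every row of $Z$ by $CK(\eta+\kappa/J)\tau\le\tau/4$, and there are no mistakes. ∎

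This proof applies to any deterministic subspace $V\supsetneq\mathcal X$, provided that $P$, $\gamma>0$, $J$ and $\kappa$ are defined from that subspace.

### A.2 Proof of Theorem 4.2

Let $\theta_0=\theta(\mu)$, and define the deterministic vector
$$h=\mathbb E[E_{\theta_0}PE_{\theta_0}x].$$
The next lemma isolates the bias. Its constants do not depend on $\mathcal R$.

**Lemma A.4.** *Let $K=2$, and assume (3), Assumption 2.1 and $J\ge C\ln N$. W.h.p., $u_1$ is constant and a nonzero multiple of $u_2$ equals*
$$u=\bar u\mathbf 1+x+\gamma^{-2}Ph+e'+e''.$$
*Here $\bar u\mathbf 1+x$ is the projection of $u$ onto $\mathcal X$, $\|e'\|_\infty\le C\eta$, and $\|e''\|\le C\eta\sqrt N/J$.*

**Lemma A.5.** *Let $\mathcal R$ be a lever graph. Assume (3), $J\le\sqrt N$, and that $N$ is large. For NRepSC, assume also that $d\ge N/60$. Then $\|h\|_\infty\le8\sigma^2$. There is an absolute constant $c_0\in(0,1)$ such that*
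$$x_ih_i-x_jh_j\ge c_0\sigma^2$$
*whenever $i$ lies in a loose block and $j$ lies in a tight block.*

Choose $m$ to be the smallest Fibonacci number that is at least $60J/c_0$. Then $m\le120J/c_0$, and $J\le c\sqrt N$ ensures that $N\ge336m^2$. By Lemma 3.1 and (4), the lever graph has $\kappa\le18m\le CJ$. It has at least $c_1N/J^2$ levers, where $c_1>0$ is absolute.

Let $\bar h_b$ be the average of $x_ih_i$ over block $b$. In Lemma 3.1(3), the positive and negative parts of $\pi$ have the same total mass, which is at least $m/12$. So for each tip $a$, Lemma A.5 gives
$$\frac18\sum_{i\in\text{block }a}x_i(Ph)_i=\sum_b(\pi_b+\pi'_b)\bar h_b\le-\frac{c_0m\sigma^2}{12}+16\sigma^2\le-4J\sigma^2=-4\gamma^2.$$
Select in each tip block a node $i$ with $x_i(Ph)_i\le-4\gamma^2$.

In Lemma A.4, at most $C\eta^2N/J^2$ coordinates have $|e''_i|>1$. For small $\eta$, this is at most half the number of selected nodes, and $\|e'\|_\infty\le1$. Each remaining selected node satisfies
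$$x_i(u_i-\bar u)\le1-4+1+1=-1.$$

It remains to check that $k$-means misclusters these nodes. Consider one in $\mathcal C_1$; the other case is symmetric. Since $u_1$ is constant, its row of $U$ equals $\bar Y_2+t(\bar Y_2-\bar Y_1)$ for some $t\ge0$.

Let $\hat c_1,\hat c_2$ be the centers matched to $\bar Y_1,\bar Y_2$ in Appendix A.1. The affine function $v\mapsto\|v-\hat c_1\|^2-\|v-\hat c_2\|^2$ is positive at $\bar Y_2$. It increases in the direction $\bar Y_2-\bar Y_1$, because that vector has length at least $\tau$ and differs from $\hat c_2-\hat c_1$ by at most $\tau/4$. The node is therefore assigned to $\hat c_2$.

This matching makes at least $c_1N/(2J^2)$ mistakes. By Appendix A.1 it makes fewer than $N/2$, so it is the better of the two matchings. Hence $M\ge c_1/(2J^2)$. ∎

### A.3 Proof of the corollaries

Corollary 4.1 follows directly from the two theorems.

**Corollary 4.2.** By (2) and (3), $\mathcal L$ acts on $\mathcal X^\perp$ as $(\mu+\gamma)I-(q-s)R$. The matrix $R$ preserves this space, and both the spectral norm and the row-sum norm of $(q-s)R$ are at most 36. The gap $\gamma'$ for $V=\mathbb R^N$ thus lies in $[\gamma-36,\gamma]$.

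For $\lambda\le\mu+\gamma'/2$, a Neumann series gives
$$\big\|((\mu+\gamma-\lambda)I-(q-s)R)^{-1}\big\|_\infty\le4/\gamma.$$
The projector onto $\mathcal X^\perp$ has row-sum norm at most 2, so the corresponding $\kappa'$ is at most 8. Appendix A.1 now shows that both unconstrained algorithms are exact.

Let $\hat x\in\{\pm1\}^N$ be the output of URepSC, aligned with $x$. The representatives of node $i$ are split equally exactly when $(R\hat x)_i=0$. For each block $b$, put $o_b=\sum_{i\in\text{block }b}x_i\hat x_i$, an integer in $[-8,8]$.

Suppose that a lever has a mistake in its tip block, but $(R\hat x)_i=0$ on all its nodes. Since $R(e_a\otimes\chi)=4(\Sigma e_a)\otimes\chi$, the numbers $o_b$ solve the lever equations. Therefore
$$m\,|o_{\mathsf z_1}-o_{\mathsf y_1}|=|o_{\mathsf w_j}-o_{\mathsf y_1}|\le16<m.$$
This forces $o_{\mathsf z_1}=o_{\mathsf y_1}$, so $o_b$ is the same on all variable blocks. Its value is below 8 at the tip, so the lever contains at least $2m^2$ mistakes.

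By Theorem 4.1, at most $CN/(J^2m^2)$ levers can be of this kind. At least $c_1N/(2J^2)$ levers have a mistake at the tip. So at least $cN/J^2$ levers contain a node with $(R\hat x)_i\ne0$. ∎

**Corollary 4.3.** Call the intersection of a clique with a cluster a *cell*. The range of $P$ is the orthogonal sum of two spaces. The first consists of the vectors that sum to zero on every cell. The second consists of the vectors that are constant on cells and sum to zero on every clique and every cluster.

The matrix $\Psi$ acts on these spaces as the scalars $0$ and $(p-q-r+s)d/K$. Thus $S_\lambda$ is a combination of their two projectors, with coefficients in $[0,2/\gamma]$. The first projector subtracts cell averages and has row-sum norm at most 2. The second is a signed sum of four averaging matrices and has row-sum norm at most 4. Hence $\kappa\le12$. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma 3.1

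**Existence and regularity.** The number of levers is $6\lfloor n/(42m^2)\rfloor\ge N/(112m^2)$. So between $n/14$ and $n/7$ sites are loose.

The union of $H_0$ and the support of $\Sigma$ has maximum degree at most 8. Within either type, of size $n_1\ge n/14$, its complement has minimum degree at least $n_1-9$. The integer $d_1$ is even, and $d_1\le n/30\le n_1/2-9$. Dirac's theorem states that a graph on $n_1\ge3$ vertices with minimum degree at least $n_1/2$ has a Hamilton cycle. We can therefore remove $d_1/2$ Hamilton cycles in succession within each type, and these form $H_1$.

A node in block $a$ has degree $4+8\delta_a+8(4-\delta_a)+8d_1=d$, and it has a loop. Both kinds of diagonal block annihilate $\chi$. For $z\in\mathbb R^n$ we have
$$R(z\otimes\chi)=4(\Sigma z)\otimes\chi,\qquad R(z\otimes\mathbf 1)=4\big((I+|\Sigma|+2H)z\big)\otimes\mathbf 1,$$
where $|\Sigma|$ is the entrywise absolute value and $H$ denotes the adjacency matrix. Since $\Sigma\mathbf 1=0$, we get $Rx=0$, which proves Assumption 2.1.

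**The null space.** Let $\mathcal F_a$ be the space of vectors supported on block $a$ and orthogonal to $\mathbf 1$ and $\chi$. The spaces $\mathbb R^n\otimes\mathbf 1$, $\mathbb R^n\otimes\chi$ and the $\mathcal F_a$ form an orthogonal decomposition of $\mathbb R^N$ into $R$-invariant subspaces.

The space $\mathbb R^n\otimes\mathbf 1$ contains no nonzero null vector. To see this, suppose that $(I+|\Sigma|)z=0$ over $\mathbb F_2$. The rows $e^+$ and $e^-$ give $z_{e^+}=z_{e^-}$. The variable rows then force $z$ to vanish on all variable sites, and the remaining rows give $z=0$. So $I+|\Sigma|+2H$ has odd determinant.

On $\mathcal F_a$, the matrix $R$ acts as its diagonal block. A tight block is circulant with eigenvalues $1+2\cos(\pi l/4)+(-1)^l$ for $l\in\mathbb Z_8$. Only $l=4$, with eigenvector $\chi$, gives zero. So a tight $\mathcal F_a$ contributes nothing to $P$.

The null projector of a loose block has diagonal $3/4$. After removing $\chi$, a loose $\mathcal F_a$ contributes $5/8$ to each $P_{ii}$ in its block. This also gives the rank bound.

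Finally, $\mathbb R^n\otimes\chi$ contributes to $P_{ii}$ a number in $[0,1/8]$ that is constant on each block. This proves (1).

The projector onto $\operatorname{null}\{R\}$ is thus block diagonal, with one part for each lever and each isolated site. Each of its rows has Euclidean norm at most 1 and at most $56m^2$ nonzero entries. Subtracting $xx^\top/N$ gives $\|P\|_\infty\le\sqrt{56}\,m+1\le9m$, which proves (2).

**The tips.** The matrix $\Sigma$ joins variable sites only to equation sites. So its null space splits orthogonally into the solution spaces of the levers and a space supported away from all variable sites.

Fix a lever with tip $a$ and $n_0$ variables. Let $\bar\varphi$ be the mean of $\varphi$ over these variables, and put $\tilde\varphi=\varphi-\bar\varphi$ on them and zero elsewhere. The projection of $e_a$ onto $\operatorname{null}\{\Sigma\}\cap\mathbf 1^\perp$ is $\pi+\pi'$, where
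$$\pi=\frac{\tilde\varphi_a}{\|\tilde\varphi\|^2}\,\tilde\varphi,\qquad \pi'=\frac{\mathbf 1_{\text{variables of the lever}}}{n_0}-\frac{\mathbf 1}{n}.$$
Since $\sum_{t\le j}F_t\le3m$, we have $0<\bar\varphi<1$. So $\pi$ has the stated signs, $\tilde\varphi_a\ge m/2$, and
$$\|\tilde\varphi\|_1\ge m^2\bar\varphi+m^2(1-\bar\varphi)=m^2.$$
Also $\|\tilde\varphi\|^2\le\|\varphi\|^2\le m^2+F_jF_{j+1}\le3m^2$. Hence $\|\pi\|_1\ge m/6$, which proves (3). ∎

### B.2 Proof of Lemma A.1

For a function $Z$ of independent variables, let $Z'_e$ be its value after resampling variable $e$. Put $V^+=\sum_e\mathbb E'(Z-Z'_e)_+^2$, where $\mathbb E'$ averages over the resampling. The Efron–Stein inequality states that $\operatorname{Var}Z\le\mathbb EV^+$. Theorem 2 of Boucheron et al. (2005) implies that, for real $k\ge2$,
$$\|(Z-\mathbb EZ)_+\|_{L^k}\le\sqrt{3k\,\|V^+\|_{L^{k/2}}}.$$

Extend $f$ to all graphs by
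$$Z(A)=\max_{A^*\in\Omega}\Big\{f(A^*)-\sum_{i,j}|g_i(A^*)|\,|A^*_{ij}-A_{ij}|\Big\}.$$
The hypothesis gives $Z=f$ on $\Omega$. Let $g=g(A^*)$ for a maximizer $A^*$ at $A$. Changing the pair $\{i,j\}$ lowers $Z$ by at most $|g_i|+|g_j|$, and resampling changes that pair with probability at most $A_{ij}+p$. Thus
$$V^+\le\sum_{i<j}(A_{ij}+p)(|g_i|+|g_j|)^2\le2\beta^2\big(\max_iD_{ii}+\sigma^2\big).$$

Bernstein's inequality gives $\|D_{ii}\|_{L^{\ln N}}\le C(\sigma^2+\ln N)\le C\sigma^2$. Taking the maximum over $i$ costs a factor $N^{1/\ln N}=e$. With $k=2\ln N$, Markov's inequality yields $Z\le\mathbb EZ+C\beta\sigma\sqrt{\ln N}$ w.h.p. Finally,
$$|\mathbb E[f\mid\Omega]-\mathbb EZ|\le\sqrt{2\operatorname{Var}Z}\le C\beta\sigma.\qquad∎$$

### B.3 Proof of Lemma A.2

By convexity, it suffices to treat $\theta=\pm1$. Coordinate $l$ of $v=TE_\theta y$ is
$$v_l=\sum_{i<j}W_{ij}\big[T_{li}(\theta y_i-y_j)+T_{lj}(\theta y_j-y_i)\big].$$
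The summands are independent, centered and bounded by $4\|T\|$. Their total variance is at most $8\|T\|^2\sigma^2$. Bernstein's inequality proves the first claim. Expanding the fourth moment gives $\mathbb Ev_l^4\le C\|T\|^4\sigma^4$, so $\mathbb E\|v\|_4\le C\|T\|\sigma N^{1/4}$.

For each $A$, choose $v^*$ with $\|v^*\|_{4/3}=1$ and $\|v\|_4=v^{*\top}v$. Then $\|v^*\|\le1$. By (6), Lemma A.1 applies to $f=\|v\|_4$ on the set of all graphs, with $g=2T^\top v^*$. Hence $\|v\|_4\le C\|T\|\sigma N^{1/4}$ w.h.p.

The same argument applied to $W\mathbf 1=-E_0\mathbf 1$ gives $\|W\mathbf 1\|_4\le C\sigma N^{1/4}$. Since $\Delta=\operatorname{diag}(W\mathbf 1)$, Hölder's inequality and (7) give
$$\|\Delta v\|+\|Wv\|\le\big(\|W\mathbf 1\|_4+N^{1/4}\|W\|\big)\|v\|_4\le C\|T\|\sigma^2\sqrt N.\qquad∎$$

### B.4 Proof of Lemma A.3

Write $E=E_\theta$. On the event (7), $\|SE\|\le1/4$ and
$$w-y=-SEy+(I+SE)^{-1}SESEy.$$
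Lemma A.2 with $T=S$ proves (1).

For (2), let $w_t=(I+tSE)^{-1}y$ for $t\in[0,1]$, and let
$$\Omega_t=\{\|E\|\le\gamma/8,\ \|w_t\|_\infty\le2\}.$$
We claim that, if $\Pr(\Omega_t^c)\le1/N$, then
$$\Pr\big(\Omega_t\cap\{\|w_t-y\|_\infty>C(\eta+\kappa/J)\}\big)\le N^{-\alpha'}.\tag{9}$$

**Fluctuation.** On $\Omega_t$, the matrix $G=(I+tSE)^{-1}tS$ has norm at most $3/\gamma$. For $A,A'\in\Omega_t$,
$$w_t(A)-w_t(A')=-G(A)\,(E(A)-E(A'))\,w_t(A').\tag{10}$$
By (6), Lemma A.1 applies to $\pm(w_t)_l$ with $g=4G(A)^\top e_l$ and $\beta=12/\gamma$. Hence $\|w_t-\mathbb E[w_t\mid\Omega_t]\|_\infty\le C\eta$ on $\Omega_t$, outside an event of probability $N^{-\alpha'}$.

**Mean.** Fix $i\ne j$. Let $\Phi=\theta(w_t)_i-(w_t)_j$ on $\Omega_t$, and $\Phi=0$ elsewhere. Let $A^1$ and $A^0$ be $A$ with the pair $\{i,j\}$ set to 1 and to 0. Then
$$\mathbb E[W_{ij}\Phi]=\mathcal A_{ij}(1-\mathcal A_{ij})\,\mathbb E[\Phi(A^1)-\Phi(A^0)].$$
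If both graphs lie in $\Omega_t$, then (10) bounds the difference by $C/\gamma$ in absolute value. Otherwise it is at most 4 in absolute value, and
$$\mathcal A_{ij}(1-\mathcal A_{ij})\Pr(A^1\notin\Omega_t\text{ or }A^0\notin\Omega_t)\le\mathcal A_{ij}\Pr(A^1\notin\Omega_t)+(1-\mathcal A_{ij})\Pr(A^0\notin\Omega_t)=\Pr(\Omega_t^c).$$
Summing over $j$ and using $\sigma^2/\gamma\ge1/2$, we get
$$\|\mathbb E[\mathbf 1_{\Omega_t}Ew_t]\|_\infty\le C\sigma^2/\gamma+4N\Pr(\Omega_t^c)\le C\sigma^2/\gamma.$$
Now $w_t-y=-tSEw_t$, and $S$ is deterministic. Therefore
$$\|\mathbb E[w_t\mid\Omega_t]-y\|_\infty\le C\|S\|_\infty\sigma^2/\gamma\le C\kappa/J,$$
which proves (9).

**Continuity.** If $\|E\|\le\gamma/8$, then $\|dw_t/dt\|\le\sqrt N$. We may assume that $C(\eta+\kappa/J)\le1/2$. A graph in $\Omega_t$ that avoids the event in (9) then lies in $\Omega_{t+1/N}$.

Take $\alpha'\ge3$. Since $w_0=y$, (7) gives $\Pr(\Omega_0^c)\le N^{-\alpha'}$. By induction, $\Pr(\Omega_{k/N}^c)\le(k+1)N^{-\alpha'}\le1/N$ for $k\le N$. Applying (9) at $t=1$ proves (2). ∎

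### B.5 Proof of Lemma A.4

We work on the event (7). Since $L\mathbf 1=0$, we may first choose $u_1$ constant. Then $\mathbf 1^\top Bu_2=0$, so $|\mathbf 1^\top u_2|\le C\eta\sqrt N\|u_2\|$. By (8), $\|Pu_2\|\le C\eta\|u_2\|$. We can thus rescale $u_2$ to a vector $u$ whose projection onto $\mathcal X$ is $y=\bar u\mathbf 1+x$, with $|\bar u|\le C\eta$ and $\|u\|\le2\sqrt N$.

Write $\lambda=\lambda_2$ and $\theta=\theta(\lambda)$. Taking $v=x$ in (1) gives $(\lambda-\mu)N=x^\top E_\theta u$. Hence
$$|\lambda-\mu|\le C\eta\gamma,\qquad|\theta-\theta_0|\le C\eta.\tag{11}$$
The eigenvalue $\mu$ is twice a node's expected number of neighbors in the other cluster, so $\mu\ge Ns\ge\gamma/2$. Thus $\lambda_2>0$, and the constant choice of $u_1$ was forced.

Put $X=S_\lambda E_\theta=PE_\theta/(\mu+\gamma-\lambda)$. By (8),
$$u=y-Xy+X^2x+\bar uX^2\mathbf 1-(I+X)^{-1}X^3y.$$
Apply Lemma A.2 with $T=P$ to $x$ and to $\mathbf 1$. It is uniform in $\theta$, so
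$$\|Xy\|_\infty\le C\eta,\qquad\|X^2x\|+\|X^2\mathbf 1\|\le C\sqrt N/J.$$
Since $|\bar u|+\|X\|\le C\eta$, the last two terms in the expansion have norm at most $C\eta\sqrt N/J$.

Next let $E=E_{\theta_0}$ and $Q=\gamma^{-2}PEPEx$. We have
$$E_\theta PE_\theta x-EPEx=(\theta-\theta_0)(\Delta PE_\theta x+EP\Delta x),\qquad \Delta=\tfrac12(E_1-E_{-1}).$$
Lemma A.2 and (11) therefore give $\|X^2x-Q\|\le C\eta\sqrt N/J$.

It remains to compare $Q$ with its mean $\gamma^{-2}Ph$. The event $\Omega=\{\|E\|\le\gamma,\ \|PEx\|_\infty\le\gamma\}$ holds w.h.p. For $A,A'\in\Omega$, with noise matrices $E$ and $E'$,
$$Q(A)-Q(A')=\gamma^{-2}\big[PEP(E-E')x+P(E-E')PE'x\big].$$
By (6), Lemma A.1 applies to $\pm Q_l$ with
$$g=2\gamma^{-2}|PEPe_l|+2\gamma^{-1}|Pe_l|,\qquad\beta=4/\gamma,$$
where absolute values are entrywise. Thus $\|Q-\mathbb E[Q\mid\Omega]\|_\infty\le C\eta$ w.h.p.

For every graph, $\|E\|\le2N$ and so $\|Q\|\le4N^{5/2}$. Removing the conditioning changes the mean by at most $8N^{5/2}\Pr(\Omega^c)\le\eta$. ∎

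### B.6 Proof of Lemma A.5

Write $\theta=\theta_0$, $\nu(t)=t(1-t)$ and $\nu_{ij}=\nu(\mathcal A_{ij})$. We have $E_\theta=\sum_{i<j}W_{ij}E^{ij}$, where
$$E^{ij}=\theta(e_ie_i^\top+e_je_j^\top)-e_ie_j^\top-e_je_i^\top.$$
By independence, $h=\sum_{i<j}\nu_{ij}E^{ij}PE^{ij}x$. Multiplying out gives
$$x_ih_i=\xi P_{ii}+\sum_j\nu_{ij}(1-\theta x_ix_j)P_{jj}+\varepsilon_i,\qquad \xi=\theta\sum_j\nu_{ij}(\theta-x_ix_j),\tag{12}$$
where $|\varepsilon_i|\le4p\sum_j|P_{ij}|\le4p\sqrt N$. This gives $\|h\|_\infty\le8\sigma^2$. By Assumption 2.1, $\xi$ does not depend on $i$.

**The first term.** For URepSC, $\theta=1$, so $\xi\ge N\nu(s)\ge\sigma^2/7$.

For NRepSC, $\theta\bar D=\bar D-\mu=\gamma-p$ and $\mathcal Ax=\theta\bar Dx$. Hence $\sum_j\mathcal A_{ij}(\theta-x_ix_j)=0$. Only the part $-\mathcal A_{ij}^2$ of $\nu_{ij}$ contributes to $\xi$, so
$$|\xi|\le2p\theta\bar D\le2p\gamma\le2\sigma^2N^{-1/4}.$$
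The last step uses $\gamma=\sqrt{JpN}\le N^{3/4}$.

**The second term.** Let $\ell_b$ be the value of $P_{jj}$ on block $b$, and let $i$ lie in block $a$. Every block has four nodes of each label. A block $b\ne a$ with $\Sigma_{ab}=0$ therefore contributes $\zeta_0\ell_b$ if $ab\notin H$, and $(\zeta_0+\zeta)\ell_b$ if $ab\in H$. Here
$$\zeta_0=4(1-\theta)\nu(r)+4(1+\theta)\nu(s),$$
$$\zeta=4(1-\theta)(\nu(p)-\nu(r))+4(1+\theta)(\nu(q)-\nu(s)).$$
By (3), $p-r=q-s\ge p/4$ and $\nu'\ge1/5$ on $[0,p]$. Hence $\zeta\ge2p/5$.

Block $a$ itself, and its at most eight neighbors in $\Sigma$ and $H_0$, change the total by $O(p)$. So (12) becomes
$$x_ih_i=\zeta_0\sum_b\ell_b+\xi\ell_a+\zeta\sum_{b:\,ab\in H_1}\ell_b+O(p\sqrt N).$$
The first term is common to all nodes, and $H_1$ joins only blocks of the same type. By Lemma 3.1(1), for $i$ in a loose block and $j$ in a tight block,
$$x_ih_i-x_jh_j\ge\tfrac12(\xi+\zeta d_1)-O(\sigma^2N^{-1/4}),$$
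with an absolute implied constant.

For URepSC, $\xi\ge\sigma^2/7$. For NRepSC, $d\ge N/60$ gives $d_1\ge N/500$ for large $N$, so $\zeta d_1\ge\sigma^2/1250$. In both cases the right side is at least $c_0\sigma^2$ for large $N$. ∎
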